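\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recall under repetition: The exact coherence threshold\\ and the capacity of gradient descent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can replace its growing KV cache with a fixed-size state written by gradient descent. To explain why this works, Eyuboglu et al.\ proved that a $d\times d$ state recalls $m$ key-value pairs, however they are ordered and repeated, if distinct keys have inner products at most $1/(m^2(m-1))$ in absolute value and the values are separated. For random keys this covers $O(d^{1/6})$ pairs. We determine the true limits of the same update rule on the same task. For worst-case keys, we find the exact threshold on the inner products for every $m$ and every set of values. It is the root of an explicit quadratic, and for one-hot values it lies between $1/m$ and $1/(m-1)$. For random sign keys and mildly incoherent values, we show that the capacity is $(1+o(1))d$. If $m\le\rho d$ with $\rho<1$, then every stream fixed in advance, \emph{of any length}, is recalled without error with high probability. This is false for every $\rho>1$. The proof expands the state in non-backtracking walks whose coefficients evolve by a monotone averaging process.
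\end{abstract}

\section{Introduction}

Long contexts repeat themselves. One fact in a codebase or a medical record may appear thousands of times while another appears once, and a user may ask about either. Attention copes by keeping every token. A fixed-size memory has to keep the frequent facts from drowning out the rare ones.

In their work on \textsc{Cartridges}, Eyuboglu et al.~\cite{cartridges} model this by \emph{repetitive multi-query associative recall} (MQAR). They show that linear attention fails on long streams even with two nearly orthogonal keys. Their main theorem \cite[Theorem 4]{cartridges} says that gradient descent succeeds on all streams over $m$ pairs when
\begin{equation}\label{eq:old}
\epsilon\le\frac1{m^2(m-1)}\qquad\text{and}\qquad\alpha<\frac{m-1}{m+1}.
\end{equation}
Here $\epsilon$ bounds the inner products between distinct keys, and $\alpha$ those between distinct values.

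The strength of \eqref{eq:old} is that the stream length does not appear. Its weakness is the dependence on $m$. Random keys in dimension $d$ have inner products of order $d^{-1/2}$, so \eqref{eq:old} requires $d=\Omega(m^6)$. We keep the task, the update rule and the decoder, and ask how far the guarantee extends.

\paragraph{Results.} \textbf{First}, we replace \eqref{eq:old} by the exact threshold (Theorem~\ref{thm:exact} and Corollary~\ref{cor:alpha}). It is the positive root of
\begin{equation}\label{eq:new}
(m-1)\epsilon^2+H_{m,\alpha}\,\epsilon=1,\qquad
H_{m,\alpha}=m-1+\min\left\{\frac{2\alpha(m-2)}{1-\alpha},\ \sqrt{\frac{2(m-2)(1+(m-3)\alpha)}{1-\alpha}}\right\},
\end{equation}
for every $m\ge2$ and $0\le\alpha<1$. \textbf{Second}, we show that random keys do much better than any bound on inner products can certify: gradient descent stores $(1-o(1))d$ of them, uniformly in the order, repetition pattern and length of the stream (Theorem~\ref{thm:random}). This is our main result. \textbf{Third}, the constant $1$ in this capacity is optimal (Proposition~\ref{prop:converse}). For one-hot values, the capacity remains linear in $d$ even if the stream is chosen after the keys (Proposition~\ref{prop:adaptive}).

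\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
\textit{Setting} & Eyuboglu et al. & This paper & Sharp\\
\midrule
Worst-case keys, one-hot values & $\epsilon\le1/(m^2(m-1))$ & $\epsilon+\epsilon^2<1/(m-1)$ & \checkmark\\
Worst-case keys and values & condition \eqref{eq:old} & root of \eqref{eq:new}, any $\alpha<1$ & \checkmark\\
Random keys, any fixed stream & $m=O(d^{1/6})$ & $m=(1-o(1))d$ & \checkmark\\
Random keys, all streams at once & $m=O(d^{1/6})$ & $m\le d/5$ & up to a constant\\
\bottomrule
\end{tabular}
\caption{\textbf{Guarantees for gradient descent on repetitive MQAR.} No entry depends on the stream length. The last two rows are stated for one-hot values.}
\end{table}

\section{Preliminaries}

This section places the results in the literature and then defines the task and the update rule.

\subsection{Related work}

\paragraph{Delta-rule memories}
The update we study is the delta rule~\cite{widrow}, equivalently Kaczmarz's method~\cite{kaczmarz}, which also underlies DeltaNet~\cite{schlag,yang}. After~\cite{cartridges}, the closest work is by Hu et al.~\cite{hu}. They prove that fewer than $4d/\gamma^2$ writes can pass a paired retrieval test with margin $\gamma$, and that cycling through a spanning set of keys erases an untouched fact. Our Proposition~\ref{prop:converse} uses that erasure mechanism. Those results limit what the rule can store, while Theorem~\ref{thm:random} guarantees recall almost up to the point where the keys can span. Hartl et al.~\cite{hartl} and Sab\u{a}u~\cite{sabau} study average retention in random token streams. Evron et al.~\cite{evron} bound squared-loss forgetting in continual linear regression. We know of no earlier improvement of \eqref{eq:old}, and no earlier guarantee of linear capacity for every fixed stream.

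\paragraph{Capacity of linear associative memories}
If the matrix may depend on all the data in any way, the threshold for $m$ Gaussian pairs is $d^2=2m\log m$~\cite{barnfield}; see also~\cite{giorlandino}. Guo et al.~\cite{guo} give coherence conditions and superlinear capacity bounds for linear attention when each pair is written once. Neither setting involves uneven repetition.

\paragraph{Techniques}
The potential function in Theorem~\ref{thm:exact} refines the classical convergence argument for diagonally dominant systems~\cite{varga}. The proof of Theorem~\ref{thm:random} borrows four ideas: centered alternating products from free probability~\cite{vdn}, recurrences for non-backtracking walks~\cite{fs}, monotonicity under local averaging as in the censoring inequality~\cite{pw}, and the Rademacher--Menshov dyadic decomposition. Jones and Pesenti~\cite{jp} analyze iterative algorithms by related walk expansions, for a limited number of iterations. G\"unt\"urk and Thao~\cite{gt} bound displacements under arbitrary products of projections, with constants depending on the subspaces. We need a displacement bound polynomial in $d$, which is Lemma~\ref{lem:move}.

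\subsection{Problem setup}

Vectors are rows. There are $m\ge2$ pairs $(k_i,v_i)$ of unit vectors in $\R^d$, and the values $v_i$ are distinct. Let $K$ be the matrix with rows $k_i$, and let $G=KK^\top$. Matrix norms are operator norms unless marked otherwise.

\begin{definition}
The keys are \emph{$\epsilon$-JL} if $|\ip{k_i}{k_j}|\le\epsilon$ for $i\ne j$. The values are \emph{$\alpha$-incoherent} if $|\ip{v_i}{v_j}|\le\alpha$ for $i\ne j$. \emph{Random sign keys} have independent coordinates, uniform on $\{\pm d^{-1/2}\}$.
\end{definition}

\begin{definition}[$m$-repetitive MQAR \cite{cartridges}]
A \emph{stream} is a sequence $s_1,\dots,s_N\in[m]$. The pair $(k_{s_t},v_{s_t})$ arrives at time $t$. A state $W\in\R^{d\times d}$ \emph{solves} the stream if
\[
\ip{k_iW}{v_i}>\ip{k_iW}{v_j}\qquad\text{for every $i$ in the stream and every $j\ne i$.}
\]
\end{definition}

This is the argmax decoder of~\cite{cartridges}, applied as in their proof to keys that have occurred.

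\subsection{Gradient descent and its readout}

Gradient descent starts at $W^{(0)}=0$ and takes unit steps on the loss $\frac12\|k_{s_t}W-v_{s_t}\|^2$:
\[
W^{(t)}=Q_{s_t}W^{(t-1)}+k_{s_t}^\top v_{s_t},\qquad Q_b=I-k_b^\top k_b .
\]
It solves the stream if $W^{(N)}$ does. Each $Q_b$ is an orthogonal projection. We use Kaczmarz's theorem~\cite{kaczmarz}: cyclic projection onto finitely many hyperplanes with a common point converges to the projection of the starting point onto their intersection.

For a vector $u$, put $y_l=\ip{v_l}{u}$. Then $x^{(t)}=u(W^{(t)})^\top$ satisfies
\begin{equation}\label{eq:scalar}
x^{(0)}=0,\qquad x^{(t)}=x^{(t-1)}Q_{s_t}+y_{s_t}k_{s_t}.
\end{equation}
This recursion makes sense for every label vector $y\in\R^m$ and is linear in $y$. We define the \emph{readout matrix} $M$ by $\ip{x^{(N)}}{k_i}=\sum_lM_{il}y_l$ for all $y$. It depends only on the keys and the stream, and
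\begin{equation}\label{eq:readout}
k_iW^{(N)}=\sum_lM_{il}v_l .
\end{equation}

\section{JL embeddings: the exact threshold}

For a set of values $V$, define
\[
H(V)=m-1+\max_{i\ne j}\frac{\sum_{l\notin\{i,j\}}|\ip{v_l}{v_i-v_j}|}{1-\ip{v_i}{v_j}} .
\]
Let $\epsilon^*(V)$ be the positive root of $(m-1)\epsilon^2+H(V)\epsilon=1$. Since $H(V)\ge m-1$,
\begin{equation}\label{eq:root}
\frac1{H(V)+1}<\epsilon^*(V)<\frac1{H(V)}\le\frac1{m-1}.
\end{equation}

\begin{theorem}\label{thm:exact}
If $\epsilon<\epsilon^*(V)$, gradient descent solves every stream for all $\epsilon$-JL keys. If $\epsilon>\epsilon^*(V)$ and $d\ge m$, it fails for some $\epsilon$-JL keys and some stream. In the latter case it also fails with any other constant step size in $(0,2)$.
\end{theorem}

\begin{proof}
Fix $i\ne j$. Run \eqref{eq:scalar} with $u=(v_i-v_j)/(1-\ip{v_i}{v_j})$, so that $y_i=1$ and $y_j=-1$. At query $k_i$, the value $v_i$ beats $v_j$ exactly when $\ip{x^{(N)}}{k_i}>0$. Put $S=\sum_{l\ne i}|y_l|$. The maximum of $S+m-2$ over $i\neq j$ is $H(V)$. For $\epsilon<1/(m-1)$ let $\kappa=\epsilon/(1-(m-2)\epsilon)$. Then
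\begin{equation}\label{eq:margin}
1-\kappa\bigl(S+(m-1)\epsilon\bigr)=\frac{1-(S+m-2)\epsilon-(m-1)\epsilon^2}{1-(m-2)\epsilon}.
\end{equation}
We show that this is the infimum of $\ip{x^{(N)}}{k_i}$ over $\epsilon$-JL keys and streams containing $i$.

\textbf{Success.} Let $\epsilon<\epsilon^*(V)$, and let $R_l^{(t)}=y_l-\ip{x^{(t)}}{k_l}$. Step $t$ sets $R_{s_t}$ to zero and changes every other residual by at most $\epsilon\delta$, where $\delta=|R^{(t-1)}_{s_t}|$. Put $\omega=\kappa(m-1)\epsilon$. We have $\omega\le1$ because $(m-1)\epsilon^2+(m-2)\epsilon\le1$. Let $\omega_t=1$ if $i$ occurs among $s_1,\dots,s_t$, and $\omega_t=\omega$ otherwise. Consider
\[
\Lambda_t=\omega_t|R_i^{(t)}|+\kappa\sum_{l\ne i}|R_l^{(t)}| .
\]
If $s_t\ne i$, the first term rises by at most $\epsilon\delta$, and the second falls by at least $\kappa(1-(m-2)\epsilon)\delta=\epsilon\delta$. If $s_t=i$, the first term falls from at least $\omega\delta$ to zero, and the second rises by at most $\kappa(m-1)\epsilon\delta=\omega\delta$. So $\Lambda_t$ never increases. If $i$ occurs in the stream, then
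\[
|1-\ip{x^{(N)}}{k_i}|\le\Lambda_N\le\Lambda_0=\kappa\bigl(S+(m-1)\epsilon\bigr)<1,
\]
by \eqref{eq:margin}.

\textbf{Failure.} By \eqref{eq:root} we may decrease $\epsilon$ so that $\epsilon^*(V)<\epsilon<1/(m-1)$. Choose $i,j$ attaining $H(V)$, and signs $\tau_l$ with $\tau_ly_l=|y_l|$. Take keys with $\ip{k_a}{k_b}=-\epsilon\tau_a\tau_b$ for $a\ne b$. They exist because this Gram matrix has the positive eigenvalues $1+\epsilon$ and $1-(m-1)\epsilon$. Replacing each $(k_l,y_l)$ by $(\tau_lk_l,\tau_ly_l)$ leaves \eqref{eq:scalar} unchanged, and $\tau_i=1$. We may therefore assume that all $\tau_l=1$.

Present $i$ once, and then cycle through the other indices. The iterates converge to a vector $x=k_i+\sum_{l\ne i}c_lk_l$ with $\ip{x}{k_l}=y_l$ for all $l\ne i$. Summing these equations gives
\[
(1-(m-2)\epsilon)\sum_{l\ne i}c_l=S+(m-1)\epsilon .
\]
Hence $\ip{x}{k_i}=1-\epsilon\sum_lc_l$ equals \eqref{eq:margin}, which is negative. After finitely many cycles, $v_j$ strictly beats $v_i$.

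With step size $\eta\in(0,2)$, presenting a pair $n$ times in a row has the effect of one step of size $1-(1-\eta)^n$, which tends to $1$. Repeating each entry of the failing stream often enough preserves the strict failure.
\end{proof}

\begin{corollary}\label{cor:alpha}
Let $0\le\alpha<1$. All $\alpha$-incoherent values satisfy $H(V)\le H_{m,\alpha}$, and equality is attained when $d\ge m$. Thus the positive root of \eqref{eq:new} is the exact threshold for $\alpha$-incoherent values.
\end{corollary}

\begin{proof}
Put $n=m-2$. The case $n=0$ is trivial. Otherwise let $T=\sum_{l\notin\{i,j\}}|\ip{v_l}{v_i-v_j}|$. Then $T\le2\alpha n$. For suitable signs we also have
\[
T=\Bigl\langle\sum_{l\notin\{i,j\}}\pm v_l,\ v_i-v_j\Bigr\rangle\le\sqrt{n(1+(n-1)\alpha)}\,\sqrt{2(1-\ip{v_i}{v_j})}.
\]
Dividing by $1-\ip{v_i}{v_j}\ge1-\alpha$ gives the upper bound.

For equality, take $v_3,\dots,v_m$ with pairwise inner products $\alpha$. Their normalized sum $u$ has inner product $b_0=\sqrt{(1+(n-1)\alpha)/n}$ with each of them. Take orthonormal $u',u''$ orthogonal to their span, and set
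\[
b=\min\Bigl\{b_0,\ \alpha\sqrt{\tfrac2{1-\alpha}}\Bigr\},\qquad
z=\tfrac b{b_0}u+\sqrt{1-\tfrac{b^2}{b_0^2}}\,u',\qquad
v_{1,2}=\sqrt{\tfrac{1+\alpha}2}\,u''\pm\sqrt{\tfrac{1-\alpha}2}\,z .
\]
These values are $\alpha$-incoherent. The pair $(1,2)$ gives the ratio $nb\sqrt{2/(1-\alpha)}=H_{m,\alpha}-(m-1)$.
\end{proof}

For fixed $\alpha$, the threshold is asymptotic to $c(\alpha)/m$, where
\[
c(\alpha)=\frac{1-\alpha}{1+\alpha}\quad\text{for }\alpha\le\tfrac13,\qquad
c(\alpha)=\frac1{1+\sqrt{2\alpha/(1-\alpha)}}\quad\text{for }\alpha\ge\tfrac13 .
\]
When $\alpha<(m-1)/(m+1)$, we have $H_{m,\alpha}+1\le m+(m-2)\sqrt{m+1}\le\min\{2m^{3/2},m^2(m-1)\}$. By \eqref{eq:root}, the corollary strictly improves \eqref{eq:old} for every $m$.

For fixed $\alpha\ge1/3$, the order $1/m$ cannot be improved by changing the update rule.

\begin{proposition}
For even $m\le d$, there are $\frac1{m-1}$-JL keys and $\frac13$-incoherent values for which no matrix solves a stream containing every pair.
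\end{proposition}

\begin{proof}
Index the pairs by $(a,\tau)\in[m/2]\times\{\pm1\}$. With $u_0,\dots,u_{m/2}$ orthonormal, let $v_{a,\tau}=(\tau u_0+\sqrt2u_a)/\sqrt3$. Choose the keys so that the vectors $\tau k_{a,\tau}$ form a regular simplex centered at zero. For $v_{a,\tau}$ to beat $v_{a,-\tau}$ at its own key, we need $\ip{\tau k_{a,\tau}W}{u_0}>0$. But these $m$ numbers sum to zero.
\end{proof}

\section{Random embeddings: the exact capacity}

Even the exact threshold certifies only $O(\sqrt d)$ random keys. We now use their randomness directly.

\subsection{Recall below $d$ pairs}

We need one result from random matrix theory, due to Feldheim and Sodin \cite[Corollary V.2.1]{fs}. Fix $\rho\in(0,1)$ and $\nu>0$. There are $C,c>0$ such that $m=\lfloor\rho d\rfloor$ random sign keys satisfy
\begin{equation}\label{eq:spectrum}
\Pr\Bigl(\operatorname{spec}G\subseteq\bigl[(1-\sqrt\rho)^2-\nu,\ (1+\sqrt\rho)^2+\nu\bigr]\Bigr)\ge1-Ce^{-cd}.
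\end{equation}
Throughout, $\lambda=(1-\sqrt\rho)^2/2$.

The main step, proved in Appendix~\ref{app}, is that the readout matrix is entrywise close to a diagonal matrix. Every pair that has occurred keeps weight at least about $1-\rho$, whatever comes after it.

\begin{proposition}\label{prop:readout}
Fix $\rho\in(0,1)$ and $\gamma>0$. There are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, take $m=\lfloor\rho d\rfloor$ random sign keys, and fix any stream. There are deterministic numbers $a_j$, with $a_j\in[1-\rho,1]$ if $j$ occurs and $a_j=0$ otherwise, such that for all $i,j$,
\[
\Pr\bigl(|M_{ij}-a_j\one_{i=j}|>\gamma\bigr)\le e^{-c\log^2d}.
\]
\end{proposition}

\begin{theorem}\label{thm:random}
For every $\rho\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $m\le\rho d$. Fix any $(c/\sqrt{\log d})$-incoherent values and any stream, of any length, and draw random sign keys. With probability at least $1-1/d$,
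\[
\ip{k_iW^{(N)}}{v_i}\ge\tfrac34(1-\rho)\qquad\text{for every $i$ in the stream,}
\]
and every other score $\ip{k_iW^{(N)}}{v_j}$, $i,j\in[m]$, is at most $\frac14(1-\rho)$ in absolute value. In particular, gradient descent solves the stream.
\end{theorem}

Comparing the top score with $(1-\rho)/2$ also tells the decoder whether the queried key has occurred at all.

\begin{proof}
By adding keys that never occur, whose columns in $M$ are zero, we may apply \eqref{eq:spectrum} and Proposition~\ref{prop:readout}. Take $\gamma=(1-\rho)/12$, $c=\gamma\sqrt{\lambda/32}$ and $\alpha=c/\sqrt{\log d}$.

Suppose $G\succeq\lambda I$. For any labels $y$, the vector $x^*=yG^{-1}K$ is fixed by every step of \eqref{eq:scalar}. So $\|x^{(N)}-x^*\|\le\|x^*\|\le\|y\|/\sqrt\lambda$, and hence $\sum_lM_{il}^2\le4/\lambda$ for each $i$. By \eqref{eq:readout},
\[
\ip{k_iW^{(N)}}{v_j}=M_{ij}+\one_{i\ne j}M_{ii}\ip{v_i}{v_j}+\sum_{l\notin\{i,j\}}M_{il}\ip{v_l}{v_j}.
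\]
The middle term has absolute value at most $2\alpha/\sqrt\lambda\le\gamma$.

Now multiply each key $k_l$ by an independent random sign $\tau_l$. This preserves the law of the keys, the spectrum of $G$ and every $Q_l$. It turns $M_{il}$ into $\tau_i\tau_lM_{il}$. By Hoeffding's inequality over these signs, the probability that $G\succeq\lambda I$ and the last sum exceeds $\gamma$ in absolute value is at most $2\exp(-\gamma^2\lambda/(8\alpha^2))=2d^{-4}$.

A union bound over $i,j$ shows that, with probability at least $1-1/d$, every score is within $3\gamma$ of $a_j\one_{i=j}$.
\end{proof}

\subsection{Failure above $d$ pairs}

\begin{proposition}\label{prop:converse}
Let $m>d$, and fix any values. There is a stream that gradient descent with random sign keys solves with probability at most $(3/4)^{m-d}+o(1)$ as $d\to\infty$.
\end{proposition}

\begin{proof}
Present $d+1,\dots,m$ once, and then cycle through $1,\dots,d$. A random $d\times d$ sign matrix is invertible with probability $1-o(1)$~\cite{komlos}, so condition on linearly independent $k_1,\dots,k_d$. The state converges to the unique $W$ with $k_lW=v_l$ for $l\le d$, which does not depend on the other keys.

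For $i>d$, the vector $z_i=(v_i-v_1)W^\top$ is nonzero, because $\ip{k_1}{z_i}=\ip{v_1}{v_i}-1$. The variable $\ip{k_i}{z_i}$ is symmetric and vanishes with probability at most $1/2$. So it is negative with probability at least $1/4$, independently over $i>d$. When it is negative, $v_1$ beats $v_i$ at query $k_i$ after enough cycles. There are finitely many key configurations, so one number of cycles suffices for all of them.
\end{proof}

For comparison, consider linear attention, whose state is $\sum_tk_{s_t}^\top v_{s_t}$. Present every pair once and then, as in~\cite{cartridges}, repeat pair $1$ many times. Every $i\neq1$ with $\ip{k_i}{k_1}>0$ is decoded as $v_1$, so the success probability is at most $(3/4)^{m-1}$ in every dimension. The separation between the two rules therefore persists up to $(1-o(1))d$ pairs.

\subsection{Streams chosen after the keys}

\begin{proposition}\label{prop:adaptive}
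For orthonormal values and $m\le d/5$ random sign keys, with probability $1-o(1)$ gradient descent solves all streams simultaneously.
\end{proposition}

\begin{proof}
Let $\mu$ be the largest squared norm of the projection of a key onto the span of the others. Given the other keys, this squared norm is a quadratic form in independent signs. Its mean is at most $1/5$, and its matrix has operator norm at most $1/d$ and Frobenius norm at most $d^{-1/2}$. By the Hanson--Wright and Hoeffding inequalities, with probability $1-o(1)$ we have $\mu\le1/5+o(1)$ and the keys are $\epsilon$-JL with $\epsilon=o(1)$. In particular they are linearly independent.

Let $k_j^*$ be row $j$ of $G^{-1}K$, and run \eqref{eq:scalar} with $y_l=\one_{l=j}$. At the first occurrence of $j$, the iterate moves from $0$ to $k_j$. From then on, the error $z^{(t)}=x^{(t)}-k_j^*$ evolves by projections, so
\[
\|z^{(t)}\|^2\le\|k_j^*\|^2-1\le\frac\mu{1-\mu}.
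\]
Fix $i$, and let $t$ be the later of the first occurrence of $j$ and the last occurrence of $i$, if there is one. Then $|\ip{z^{(t)}}{k_i}|\le\epsilon$, and $z^{(N)}-z^{(t)}$ lies in the span of the keys other than $k_i$. Hence
\[
|M_{ij}-\one_{i=j}|=|\ip{z^{(N)}}{k_i}|\le\epsilon+\frac{2\mu}{\sqrt{1-\mu}}\le\frac1{\sqrt5}+o(1)<\frac12 .
\]
If $j$ never occurs, then $M_{ij}=0$. For orthonormal values the scores are the entries of $M$, which finishes the proof.
\end{proof}

\section{Discussion and conclusion}

Gradient descent tolerates repetition far beyond condition \eqref{eq:old}. For worst-case keys, its limit is the root of \eqref{eq:new}. For random keys and a fixed stream, its limit is the dimension. In both cases the limit is reached by stating a fact once and then rehearsing the others.

These results concern the linear memory that \cite{cartridges} uses as a model, and they do not cover training a softmax KV cache. Theorem~\ref{thm:random} uses sign keys, whose joint moments are nonnegative, and we have not proved it for other key distributions. For streams chosen after the keys, we place the capacity between $d/5$ and $(1+o(1))d$ and leave the constant open.

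\appendix
\section{Theoretical analysis: the readout matrix for random keys}\label{app}

This appendix proves Proposition~\ref{prop:readout}. We write the iterate exactly as a sum over words, with deterministic coefficients in $[0,1]$. The shortest word carries the signal. The other words of depth up to about $\log^2d$ are controlled by moments. The stream length is unrestricted, so the deeper words need a different argument: we recombine them into a perturbed sequence of projections and prove that it is stable.

\subsection{Notation}

Fix the stream and $j\in[m]$, and let $x^{(t)}$ follow \eqref{eq:scalar} with $y_l=\one_{l=j}$. Thus $M_{ij}=\ip{x^{(N)}}{k_i}$. Constants $C,c$ depend only on $\rho$ and $\gamma$, and $d$ is large in terms of these. Put
\[
p=\frac1d,\qquad q=1-p,\qquad r=\frac{(m-1)p}q\le\rho,\qquad L=2\lceil\log^2d\rceil,\qquad Z_b=\frac{k_b^\top k_b-pI}q .
\]
The matrix $Z_b$ has norm $1$ and zero diagonal, and
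\begin{equation}\label{eq:Z}
k_bZ_b=k_b,\qquad Q_b=q(I-Z_b),\qquad Z_bQ_b=-\frac pqQ_b .
\end{equation}

\begin{definition}
A \emph{word} is a sequence $w=(j,b_1,\dots,b_\ell)$ in $[m]$ whose consecutive letters are distinct. Its \emph{depth} is $|w|=\ell$, and its last letter is $b(w)$. The \emph{root} is $o=(j)$. For $b\ne b(w)$, the word $wb$ is $w$ followed by $b$. Define
\[
\psi_w=k_jZ_{b_1}\cdots Z_{b_\ell},\qquad\phi_w=\ip{\psi_w}{k_{b(w)}}.
\]
\end{definition}

By \eqref{eq:Z}, $\phi_{wb}=\ip{\psi_w}{k_b}$. Since $Z_b$ has zero diagonal, each $\phi_w$ and each coordinate of $\psi_w$ is a polynomial with nonnegative coefficients in the signs of the key coordinates. Every monomial in independent signs has mean $0$ or $1$. We will use the following consequence.

\medskip
\noindent\textbf{Positivity.} Every product of variables $\phi_w$ and coordinates of vectors $\psi_w$ has nonnegative mean.

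\subsection{An exact expansion}

Define functions $f_t$ on words, starting from $f_0=0$. At time $t$, let $b=s_t$. The pairs $\{w,wb\}$ with $b(w)\ne b$ partition the words, except that the root is left over when $b=j$. Set
\begin{equation}\label{eq:average}
f_t(w)=f_t(wb)=qf_{t-1}(w)+pf_{t-1}(wb)\quad\text{on each pair},\qquad f_t(o)=1\quad\text{if }b=j .
\end{equation}
Each $f_t$ has finite support, takes values in $[0,1]$, and does not depend on the keys.

\begin{lemma}\label{lem:expand}
For all $t$, $\ x^{(t)}=\sum_w(-1)^{|w|}f_t(w)\psi_w$.
\end{lemma}

\begin{proof}
\textbf{Base case.} Both sides vanish at $t=0$.

\textbf{Inductive step.} Let $b=s_t$. By \eqref{eq:Z}, each pair satisfies
\begin{equation}\label{eq:pair}
\bigl(f_{t-1}(w)\psi_w-f_{t-1}(wb)\psi_{wb}\bigr)Q_b
=\Bigl(f_{t-1}(w)+\frac pqf_{t-1}(wb)\Bigr)\psi_wQ_b
=f_t(w)\psi_w-f_t(wb)\psi_{wb}.
\end{equation}
If $b=j$, then $\psi_oQ_j=0$, and the added term $k_j$ in \eqref{eq:scalar} equals $f_t(o)\psi_o$.
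\end{proof}

\begin{lemma}\label{lem:coeff}
The coefficients have the following properties.
\begin{enumerate}
\item[(a)] If the word $w$ is a subsequence of the word $w'$, then $f_t(w)\ge f_t(w')$.
\item[(b)] Every word $u\ne o$ satisfies $\sum_t|f_t(u)-f_{t-1}(u)|\le2/(1-\rho)$.
\item[(c)] If $j$ occurs in the stream, then $f_N(o)\ge1-\rho$. Otherwise $f_N=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $t$. Let $b=s_t$. If $b=j$ and $w=o$, then $f_t(w)=1$ and we are done. Otherwise both words belong to pairs. Let $\bar w$ be $w$ with its last letter deleted if that letter is $b$, and $\bar w=w$ if not. Define $\bar w'$ likewise. Then $\bar w$ is a subsequence of $\bar w'$, and $\bar wb$ is a subsequence of $\bar w'b$. The claim follows from $f_t(w)=qf_{t-1}(\bar w)+pf_{t-1}(\bar wb)$ and the same formula for $w'$.

(b) Let $\pi(w)=(p/q)^{|w|}$, and call $\sum_{w\in A}\pi(w)f_t(w)$ the \emph{mass} of a set $A$. The update \eqref{eq:average} preserves the mass of each pair. Let $A$ consist of the words with prefix $u$. Its mass starts at zero and never exceeds $\pi(u)\sum_{n\ge0}r^n\le\pi(u)/(1-\rho)$.

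If $s_t=b(u)$, then $u$ is paired with its parent, and no other pair crosses the boundary of $A$. The mass changes by $\pi(u)(f_t(u)-f_{t-1}(u))$, which is nonnegative by (a). If $s_t\ne b(u)$, the mass is unchanged, and $f_t(u)\le f_{t-1}(u)$ by (a), since $u$ is paired with a child. So the total increase of $f_t(u)$ is at most $1/(1-\rho)$. Its total decrease is no larger, because it starts at zero and stays nonnegative.

(c) Now let $A$ consist of the words in which $j$ appears only as the first letter. Then
\[
\sum_{w\in A}\pi(w)=1+\frac{m-1}{d-1}\sum_{n\ge0}\Bigl(\frac{m-2}{d-1}\Bigr)^n=\frac d{d-m+1}.
\]
Just after the last occurrence of $j$, the mass of $A$ is at least $1$. No later pair crosses the boundary of $A$, so the mass stays the same. By (a), $f_N$ is largest at the root. Hence $f_N(o)\ge(d-m+1)/d\ge1-\rho$. If $j$ never occurs, then $f_t=0$ throughout.
\end{proof}

\subsection{Sums over words}

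By positivity, it will suffice to bound sums in which every coefficient is $1$. Letting the first letter $j$ vary, define $\Psi_\ell\in\R^{m\times d}$ and $\Phi_\ell\in\R^{m\times m}$ by
\[
(\Psi_\ell)_{j,\cdot}=\sum_{|w|=\ell}\psi_w,\qquad(\Phi_\ell)_{ji}=\sum_{|w|=\ell,\ b(w)=i}\phi_w .
\]
For a real random variable $X$, write $\|X\|_{(n)}=(\E|X|^n)^{1/n}$. Fix $\theta=(1+\sqrt\rho)/2\in(\sqrt\rho,1)$.

\begin{lemma}\label{lem:sums}
For $1\le\ell\le L$, both $\E\|\Phi_\ell\|^L$ and $\E\|\Psi_\ell\|^L$ are at most $(C\theta^\ell)^L$. Moreover,
\[
\max_{i,j}\sum_{\ell=1}^L\|(\Phi_\ell)_{ji}\|_{(L)}\longrightarrow0\qquad\text{as }d\to\infty .
\]
\end{lemma}

\begin{proof}
We have $\Phi_0=I$ and $\Psi_0=K$. The identities $\phi_{wb}=\ip{\psi_w}{k_b}$ and $\psi_{wb}=(\phi_{wb}k_b-p\psi_w)/q$ give
\[
\Phi_{\ell+1}=\Psi_\ell K^\top-\Phi_\ell,\qquad\Psi_{\ell+1}=\Phi_{\ell+1}K/q-r\Psi_\ell .
\]
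Therefore $\Phi_\ell=g_\ell(G)$ and $\Psi_\ell=h_\ell(G)K$, where
\[
\begin{pmatrix}g_\ell(x)\\h_\ell(x)\end{pmatrix}=T^\ell\begin{pmatrix}1\\1\end{pmatrix},\qquad
T=\begin{pmatrix}-1&x\\-1/q&x/q-r\end{pmatrix}.
\]
The matrix $T$ has determinant $r$ and trace $x/q-r-1$. If $q=1$, $r=\rho$ and $x\in[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$, both eigenvalues have modulus $\sqrt\rho$. On a small compact neighborhood of these parameters, the spectral radius is below $\theta$. Cauchy's formula on the circle of radius $\theta$ gives $\|T^\ell\|\le C\theta^\ell$ uniformly there.

As $d\to\infty$ we have $(q,r)\to(1,\rho)$. By \eqref{eq:spectrum} with a small $\nu$, both $\|\Phi_\ell\|$ and $\|\Psi_\ell\|$ are at most $C\theta^\ell$ outside an event of probability $Ce^{-cd}$. They never exceed $m^{\ell+1}$, since $\|\psi_w\|\le1$. For large $d$ and $\ell\le L$ we have $Ce^{-cd}m^{(\ell+1)L}\le\theta^{\ell L}$, which proves the first claim.

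For the second claim, place the signs of $K$ on the edges of the complete bipartite graph between keys and coordinates. Then $d(d-1)^{\ell-1}(\Phi_\ell)_{ji}$ is the sum, over non-backtracking walks of length $2\ell$ from $j$ to $i$, of the product of the signs along the walk. Two such walks contribute to the second moment only if together they use each edge an even number of times. Their union is then connected and has at most $2\ell$ edges. If $i=j$, it also contains a cycle, because a non-backtracking walk in a tree cannot return to its start. In either case it has at most $2\ell-1$ vertices outside $\{i,j\}$. There are thus $O_\ell(d^{2\ell-1})$ contributing pairs, and $\|(\Phi_\ell)_{ji}\|_{(2)}\le C_\ell d^{-1/2}$.

A polynomial $X$ of degree at most $2\ell$ in independent signs satisfies $\|X\|_{(L)}\le(L-1)^\ell\|X\|_{(2)}$ by hypercontractivity \cite[Theorem 9.21]{odonnell}. So
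\[
\|(\Phi_\ell)_{ji}\|_{(L)}\le\min\{C\theta^\ell,\ C_\ell L^\ell d^{-1/2}\}.
\]
The first bound is summable in $\ell$, and the second tends to zero for each fixed $\ell$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Displacement under a product of projections}

Let $\good$ be the event $G\succeq\lambda I$. By \eqref{eq:spectrum}, $\Pr(\good^c)\le Ce^{-cd}$. The next lemma says that a fixed product of the $Q_b$ cannot move a vector far without shortening it. The bound does not depend on the number of factors.

\begin{lemma}\label{lem:move}
Let $U=Q_{b_1}\cdots Q_{b_n}$ for any deterministic sequence $b_1,\dots,b_n\in[m]$. There is a random variable $D\ge0$ with $\|D\|_{(\lambda d/4)}\le4e^{2/\lambda}d$ such that, on $\good$,
\[
\|z-zU\|^2\le D\bigl(\|z\|^2-\|zU\|^2\bigr)\qquad\text{for all }z\in\R^d .
\]
\end{lemma}

\begin{proof}
Relabel the keys so that the letters first appear in the order $1,\dots,m'$. Let $P_l$ be the product of the factors before the first appearance of $l$. It depends only on $k_1,\dots,k_{l-1}$. Put $\delta_l=\ip{zP_l}{k_l}$. The first factor $Q_l$ lowers the squared norm by $\delta_l^2$, and no factor raises it. Hence
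\begin{equation}\label{eq:loss}
\sum_l\delta_l^2\le\|z\|^2-\|zU\|^2 .
\end{equation}

Let $\Pi_l$ be the projection onto the span of $k_1,\dots,k_l$, and let $k_l^\perp=k_l(I-\Pi_{l-1})$. Let $\good_l$ be the event that $\|k_a^\perp\|^2\ge\lambda$ for all $a\le l$. It contains $\good$, since $k_a^\perp$ is a combination of keys in which $k_a$ has coefficient $1$.

On $\good_l$ we construct an $l\times d$ matrix $F_l$, depending only on $k_1,\dots,k_l$ and with rows in their span, such that $z\Pi_l=(\delta_1,\dots,\delta_l)F_l$ for all $z$. Start with the empty matrix $F_0$. Since $P_l$ fixes $z(I-\Pi_{l-1})$,
\[
\delta_l=(\delta_1,\dots,\delta_{l-1})F_{l-1}P_lk_l^\top+\ip z{k_l^\perp}.
\]
So we can take
\[
F_l=\begin{pmatrix}F_{l-1}\\0\end{pmatrix}+\begin{pmatrix}-F_{l-1}P_lk_l^\top\\1\end{pmatrix}\frac{k_l^\perp}{\|k_l^\perp\|^2},
\qquad\text{which gives}\qquad
\|F_l\|_F^2\le\|F_{l-1}\|_F^2+\frac{1+\|F_{l-1}P_lk_l^\top\|^2}\lambda .
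\]

Let $S_l=d+\|F_l\|_F^2$ on $\good_l$, and $S_l=0$ otherwise. Write $\sigma_l=\sqrt d\,k_l$. On $\good_{l-1}$,
\[
S_l\le S_{l-1}\Bigl(1+\frac{\sigma_lA_l\sigma_l^\top}{\lambda d}\Bigr),\qquad
A_l=\frac{I+P_l^\top F_{l-1}^\top F_{l-1}P_l}{S_{l-1}} .
\]
The matrix $A_l$ is positive semidefinite, has trace at most $1$, and is determined by the earlier keys. For a unit vector $u$, the even moments of $\ip{\sigma_l}u$ are at most those of a standard Gaussian, so $\E\exp(\ip{\sigma_l}u^2/4)\le\sqrt2$. Diagonalizing $A_l$ and using convexity gives
\[
\E\bigl[S_l^{\lambda d/4}\mid k_1,\dots,k_{l-1}\bigr]\le\sqrt2\,S_{l-1}^{\lambda d/4}.
\]
Since $S_0=d$ and $m'\le d$, we get $\|S_{m'}\|_{(\lambda d/4)}\le2^{2/\lambda}d\le e^{2/\lambda}d$.

Finally, $U$ fixes $z(I-\Pi_{m'})$. So on $\good$ we have $\|z-zU\|^2\le4\|z\Pi_{m'}\|^2\le4S_{m'}\sum_l\delta_l^2$. By \eqref{eq:loss}, we can take $D=4S_{m'}$.
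\end{proof}

\subsection{The deep words}

On $\good$, let $k_b^*$ be row $b$ of $G^{-1}K$, so that $\ip{k_b^*}{k_a}=\one_{a=b}$. For a word $u$ of depth $L$, put $\psi_u^*=\phi_uk^*_{b(u)}$. Define the remainder
\begin{equation}\label{eq:xi}
\xi^{(t)}=\sum_{|w|\ge L}(-1)^{|w|}f_t(w)\psi_w-\sum_{|u|=L}f_t(u)\psi_u^* .
\end{equation}
Recall that $L$ is even. The second sum is chosen so that the remainder is driven only by \emph{changes} in the coefficients, whose total is bounded by Lemma~\ref{lem:coeff}(b).

\begin{lemma}\label{lem:forcing}
Let $U_t=Q_{s_t}\cdots Q_{s_N}$. On $\good$,
\[
\xi^{(N)}=\sum_{t=1}^N\zeta_tU_t,\qquad
\zeta_t=\sum_{|u|=L}\bigl(f_t(u)-f_{t-1}(u)\bigr)\bigl(\one_{b(u)=s_t}\psi_u-\psi_u^*\bigr).
\]
\end{lemma}

\begin{proof}
Let $b=s_t$. The words of depth at least $L$ split into pairs $\{w,wb\}$ with $|w|\ge L$, and single words of depth $L$ that end in $b$. By \eqref{eq:pair}, step $t$ multiplies the contribution of each pair to the first sum in \eqref{eq:xi} by $Q_b$. This has two consequences.

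First, the new contribution of each pair is orthogonal to $k_b$. Each single word $u$ contributes $f_t(u)\phi_u$ to the inner product with $k_b$, and the second sum in \eqref{eq:xi} cancels exactly these terms. So $\xi^{(t)}=\xi^{(t)}Q_b$.

Second, $Q_b$ annihilates the change in the contribution of each pair. So $(\xi^{(t)}-\xi^{(t-1)})Q_b=\zeta_tQ_b$.

Together these give $\xi^{(t)}=(\xi^{(t-1)}+\zeta_t)Q_{s_t}$. Iterate from $\xi^{(0)}=0$.
\end{proof}

\begin{lemma}\label{lem:tail}
$\E\bigl[\one_\good\|\xi^{(N)}\|\bigr]\le C\sqrt d\,(L\log d)\,\theta^L$.
\end{lemma}

\begin{proof}
Let $(\chi_u)_{|u|=L}$ be either of the families $(\psi_u)$ and $(\psi_u^*)$. By Lemmas~\ref{lem:coeff}(b) and~\ref{lem:forcing}, it suffices to prove the bound for
\[
\E\Bigl[\one_\good\Bigl\|\sum_{u,t}c_{u,t}\chi_uU_t\Bigr\|\Bigr],
\]
where the $c_{u,t}$ are deterministic and $\sum_t|c_{u,t}|\le1$ for every $u$.

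\textbf{Removing the stream length.} This expectation is a convex function on a product of $\ell_1$ balls, so it is largest at an extreme point. There each word has exactly one nonzero coefficient, equal to $\pm1$. List the $n=(m-1)^L$ words in order of the corresponding times $t_1\le\dots\le t_n$. We must bound the norm of
\[
Y=\sum_{a=1}^nc_a\chi_aU_{t_a},\qquad c_a\in\{\pm1\}.
\]

\textbf{Block sums.} For $B\subseteq[n]$, write $\chi_B=\sum_{a\in B}c_a\chi_a$. We claim that every deterministic partition $\mathcal P$ of $[n]$ satisfies
\begin{equation}\label{eq:blocks}
\E\Bigl[\one_\good\sum_{B\in\mathcal P}\|\chi_B\|^2\Bigr]\le C\theta^{2L}.
\end{equation}
For $\chi=\psi$, drop the indicator and expand the squares. By positivity, the result is at most $\sum_{u,u'}\E\ip{\psi_u}{\psi_{u'}}\le\E\|\Psi_L\|^2$. For $\chi=\psi^*$, first use the bound $\|\sum_b\beta_bk_b^*\|^2\le\lambda^{-1}\sum_b\beta_b^2$, valid on $\good$. The same argument then gives
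\[
\lambda^{-1}\sum_{b(u)=b(u')}\E[\phi_u\phi_{u'}]\le\lambda^{-1}\E\|\Phi_L\|^2 .
\]
In both cases \eqref{eq:blocks} follows from Lemma~\ref{lem:sums}.

\textbf{Dyadic decomposition.} Let $J=\lceil\log_2n\rceil\le CL\log d$. For $0\le h\le J$, let $\mathcal P_h$ partition $[n]$ into consecutive blocks of $2^h$ indices, the last possibly shorter. For $B\in\mathcal P_h$ with $h<J$, let $t''_B$ be the time of its first index. Let $t'_B\le t''_B$ be the time of the first index of its parent in $\mathcal P_{h+1}$. The two times agree unless $B$ is the second child of its parent. For fixed $h$, the intervals $[t'_B,t''_B)$ are disjoint.

Take any unit vector $z$, and put $z_t=zU_t^\top=zQ_{s_N}\cdots Q_{s_t}$. Telescoping over the blocks that contain each index gives
\[
\ip Yz=\ip{\chi_{[n]}}{z_{t_1}}+\sum_{h<J}\sum_{B\in\mathcal P_h}\ip{\chi_B}{z_{t''_B}-z_{t'_B}} .
\]
The vector $z_{t'_B}$ is obtained from $z_{t''_B}$ by a product of projections with a deterministic sequence of letters. Apply Lemma~\ref{lem:move} to this product for each second child $B$, and let $D$ be the largest of the resulting variables. There are fewer than $n$ of them, so
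\[
\E D\le n^{4/(\lambda d)}\cdot4e^{2/\lambda}d\le Cd .
\]
The norm $\|z_t\|$ is nondecreasing in $t$ and at most $1$. Hence, on $\good$ and for each $h$,
\[
\sum_{B\in\mathcal P_h}\|z_{t''_B}-z_{t'_B}\|^2\le D\sum_{B\in\mathcal P_h}\bigl(\|z_{t''_B}\|^2-\|z_{t'_B}\|^2\bigr)\le D .
\]
The variable $D$ does not depend on $z$. Applying Cauchy--Schwarz and taking the supremum over $z$, we find that on $\good$,
\[
\|Y\|\le\|\chi_{[n]}\|+\sqrt D\sum_{h<J}\Bigl(\sum_{B\in\mathcal P_h}\|\chi_B\|^2\Bigr)^{1/2}.
\]
Take expectations, and use Cauchy--Schwarz again together with \eqref{eq:blocks}. This gives $\E[\one_\good\|Y\|]\le C(1+J\sqrt d)\theta^L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:readout}}

On $\good$, Lemma~\ref{lem:expand} and \eqref{eq:xi} give
\[
M_{ij}=\sum_{|w|<L}(-1)^{|w|}f_N(w)\ip{\psi_w}{k_i}+\sum_{|u|=L,\ b(u)=i}f_N(u)\phi_u+\ip{\xi^{(N)}}{k_i}.
\]
Group each $w$ that does not end in $i$ with $wi$, using $\ip{\psi_w}{k_i}=\ip{\psi_{wi}}{k_i}=\phi_{wi}$. Only the root is left over, and only if $i=j$. Thus
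\[
M_{ij}=f_N(o)\one_{i=j}+\sum_{\ell=1}^LX_\ell+\ip{\xi^{(N)}}{k_i},\qquad
X_\ell=(-1)^{\ell-1}\sum_{|w|=\ell-1,\ b(w)\ne i}\bigl(f_N(w)-f_N(wi)\bigr)\phi_{wi}.
\]
Take $a_j=f_N(o)$, which has the required range by Lemma~\ref{lem:coeff}(c).

The coefficients of $X_\ell$ are deterministic and lie in $[-1,1]$. Since $L$ is even, expanding the $L$th power and using positivity gives $\|X_\ell\|_{(L)}\le\|(\Phi_\ell)_{ji}\|_{(L)}$. By Lemma~\ref{lem:sums}, $\|\sum_\ell X_\ell\|_{(L)}\le\gamma/(2e)$ for large $d$. Markov's inequality then gives $\Pr(|\sum_\ell X_\ell|>\gamma/2)\le e^{-L}$. Combining this with Lemma~\ref{lem:tail} and the bound on $\Pr(\good^c)$,
\[
\Pr\bigl(|M_{ij}-a_j\one_{i=j}|>\gamma\bigr)\le Ce^{-cd}+e^{-L}+C\sqrt d\,(L\log d)\,\theta^L\le e^{-c'\log^2d}
\]
for some $c'>0$ and all large $d$. None of the constants depends on the stream. \qed

\end{document}
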